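# The Price of an Unknown Exit Rule in Anytime Contracts with Three or More Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime contract rewards an AI provider for serving a requested model, whichever rule the client uses to end the service. Velasevic, Saig and Mazumdar characterize the least budget of such a contract when the provider has one alternative. Their formula implies that not knowing the exit rule is free: the anytime budget equals the budget for the worst known rule. We determine how far this conclusion extends. Suppose that the provider commits to one of several models with i.i.d. finite-valued signals, that the requested model is the most expensive, that one alternative is free, and that service ends by time $T$. We prove that the worst-case ratio of the two budgets is $(1+o(1))\sqrt{8T/\pi}$ as soon as there are three models. The lower bound uses six signal values. The matching upper bound holds for any number of models and comes from an explicit contract that pays for the time a running score spends above its mean. For worst-case expected pay, the corresponding supremum is exactly $T$.

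## 1 Introduction

A client who buys an AI service cannot see which model answers its requests, and the provider saves money by substituting a cheaper one. Performance-based pay can remove this incentive. Velasevic, Saig and Mazumdar [1] observed that such payment rules must also survive the client's right to leave at a time that depends on the outputs so far. They call a rule that does so an *anytime contract*.

Their main theorem is reassuring. Against a single alternative, one likelihood-ratio test is optimal under every exit rule at once. A designer who does not know the rule therefore needs no more budget than a designer who knows it and faces the worst one. Providers usually have several cheaper models, however. The experiments in [1] show that a two-action contract sometimes deters a whole family, but their theory stops at two actions.

To see what can go wrong, imagine two cheap models with opposite quirks of style. A single output says little, because the quirks cancel on average. Two outputs say more, because they reveal a consistent quirk, and a contract written for a known exit rule can use this evidence. But a client who leaves slightly more often after seeing one style erases that quirk from the relationships that continue. A contract that must work for this client and for its mirror image loses almost all of the evidence.

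**Contributions.** We compare the best anytime contract with the best contract for the worst known exit rule. Unless stated otherwise, signals are i.i.d., the requested model is the most expensive, one alternative is free, and service ends by time $T$.

- **A third model makes ignorance costly.** With three models and six signals, the ratio of budgets can be arbitrarily close to an explicit number $m_T\sim\sqrt{8T/\pi}$ (Theorem 1).
- **A matching contract.** For any number of models, the ratio is at most $(1+o(1))\sqrt{8T/\pi}$ (Theorem 2). Three models thus attain the worst case, including its leading constant.
- **Other objectives and routers.** The supremum of the ratio is exactly $T$ for worst-case expected pay. It is also exactly $T$ for the budget when the alternatives are free routers that may change models over time (Theorem 3).

### 1.1 Related Work

**Anytime contracts.** The model and both objectives are from [1], the closest work. Their theorem gives a budget ratio of $1$ for two actions, and repeating a one-step contract with a suitable fee gives a ratio of at most $T$ for any number of models. We know of no earlier bound between these two.

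**Statistical contracts.** For a fixed duration, Saig et al. [2, 3] relate minimum-budget contracts to hypothesis tests and, with several alternatives, to a least favorable mixture. Our lower bound also averages incentive constraints, but pairs each alternative with its own exit rule. Saig, Talgam-Cohen and Tolkowsky [4] approximate the minimum budget for a fixed set of tasks by clipping payments. Our auxiliary capped walk is similar in spirit.

**Unknown horizons and sequential tests.** Guruganesh et al. [5] study an unknown horizon when the agent is a learning algorithm, rather than exit rules that react to signals. Koning and van Meer [6] make a fixed-sample test anytime-valid by taking its Doob martingale, an idea with roots in stochastic curtailment [7]. We use their device. Our contribution is a weighting of such martingales whose incentive is proportional to expected duration under every bounded exit rule.

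## 2 Problem Setting

We use the game of [1] with $k$ models and a finite signal space. The *target* model $\mathrm H$ produces i.i.d. signals $s_1,s_2,\dots$ with law $P$ and costs $c_{\mathrm H}>0$ per step. Alternative $i$ produces i.i.d. signals with law $Q_i\ll P$ and costs $c_i\in[0,c_{\mathrm H}]$ per step. At least one alternative is strictly cheaper than the target. The provider picks one model for the whole relationship. We write $\mathbb E_i$ for expectation under model $i$, and $\mathbb E,\mathbb P$ under the target.

**Exit rules.** Let $\mathcal T_T$ be the set of stopping times of the signals with values in $\{1,\dots,T\}$. We allow independent randomization. A randomized rule is a mixture of nonrandomized ones, so this adds no constraint on an anytime contract. Our theorems hold under either convention.

**Contracts.** A contract pays $w_t=w(s_{1:t})\ge0$ if service ends at time $t$. The provider's utility is $U_i[w;\tau]=\mathbb E_i[w_\tau-c_i\tau]$. The contract is *incentive compatible* (IC) on $\mathcal T\subseteq\mathcal T_T$ if
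$$U_{\mathrm H}[w;\tau]\ge U_i[w;\tau]\qquad\text{for all }i\text{ and all }\tau\in\mathcal T.$$
Among such contracts, let $B(\mathcal T)$ be the least *budget* $\max w$, and let $C(\mathcal T)$ be the least *worst-case pay* $\sup_{\tau\in\mathcal T}\mathbb E w_\tau$. We write $B(\tau)$ for a single known rule and $B(t)$ for the fixed duration $t$, and likewise for $C$.

**The price of an unknown exit rule.** Call an instance *normalized* if some alternative is free and $B(1)<\infty$. The second condition is necessary for an anytime contract to exist. Define
$$\mathrm{Price}_k(T)=\sup\ \frac{B(\mathcal T_T)}{\sup_{\tau\in\mathcal T_T}B(\tau)},$$
where the outer supremum is over normalized instances with at most $k$ models.

For two models, [1, Theorem 1] states that $B(\mathcal T)$ is the supremum over $\tau\in\mathcal T$ of the positive part of the expected cost gap, divided by the total variation distance between the stopped signal laws. Hence $\mathrm{Price}_2(T)=1$.

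## 3 Implications of a Third Model

Fix $T\ge2$, $a\in(0,\frac12]$ and $\eta\in(0,\frac1{2T}]$. Set
$$\epsilon=\eta^3,\qquad\delta=\eta^5.$$
A signal is a triple $(F,X,Y)$, drawn under $P$ as follows.

- With probability $\eta$ it is a *mark*: $F$ is a uniform sign and $X=Y=0$.
- Otherwise $F=0$, the *style* $X$ is a uniform sign, and the independent *quality* $Y$ equals $1$ with probability $a$ and $-a/(1-a)$ otherwise.

There are six signals, and each coordinate has mean zero. The target costs $1$ per step. There are two free alternatives, indexed by $\xi\in\{+1,-1\}$, with densities
$$\ell_\xi=\frac{dQ_\xi}{dP}=(1+\xi F)(1+\xi\epsilon X)(1-\delta Y).\tag{1}$$
Both have slightly lower quality than the target. Model $\xi$ also leans toward style $\xi$ and emits only marks of sign $\xi$.

**A known exit rule.** Under either cheap model, the first style and the second mark agree more often than chance. This evidence has strength $\eta\epsilon\gg\delta$, so every step after the first is cheap to incentivize.

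**Proposition 1.** *In instance (1), every $\tau\in\mathcal T_T$ satisfies*
$$B(\tau)\le\frac1\delta\left(\frac1{a(1-\eta)}+8\eta T\right),\qquad C(\tau)\le\frac{1+4\eta T}{\delta}.$$

**An unknown exit rule.** Selective exit reduces that evidence to order $\epsilon^2\ll\delta$. An anytime contract must then draw its incentive from the quality total $S_t=Y_1+\dots+Y_t$.

**Proposition 2.** *Let $w$ be IC on $\mathcal T_T$ in instance (1), with worst-case pay $C_w$. Let $\sigma\in\mathcal T_T$ be a nonrandomized rule that stops no later than the first mark. Let $\nu=\min\{\sigma,G\}$, where $G$ is independent of the signals and $\mathbb P(G\ge t)=(1-\epsilon)^{t-1}$ for $t\ge1$. Then*
$$\delta\left(\mathbb E[S_\nu w_\nu]+5\eta T^3C_w\right)\ \ge\ (1-2\epsilon T)\,\mathbb E\sigma.$$

The proofs are in Appendices A.1 and A.2. To use Proposition 2, we want a rule that runs for a long time and collects little evidence about quality. Stopping when $S_t$ returns to zero does this. Let
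$$m_T=\sum_{t=0}^{T-1}\binom{2\lfloor t/2\rfloor}{\lfloor t/2\rfloor}4^{-\lfloor t/2\rfloor}=(1+o(1))\sqrt{8T/\pi}.$$
The summand is the probability that a simple random walk avoids zero at times $1,\dots,t$ [8, Chapter III]. Thus $m_T$ is its expected return time, truncated at $T$. The asymptotics follow from Stirling's formula.

**Theorem 1.** *For every $T\ge2$, we have $\mathrm{Price}_3(T)\ge m_T$. The bound is approached by instances with six signals and two free alternatives.*

The proof is in Appendix A.3. At two of the horizons used in the experiments of [1], $m_{25}\approx7.9$ and $m_{200}\approx22.5$.

## 4 Occupation-Time Contracts

We now show that, to leading order, no instance is worse. The upper bound allows any costs $c_i\in[0,c_{\mathrm H}]$ and compares against only two fixed durations.

**Theorem 2.** *There are numbers $K_T\le16\sqrt T$ with $K_T=(1+O(T^{-1/12}))\sqrt{8T/\pi}$ such that the following holds. Every instance of Section 2 with $B(1)<\infty$ has a contract $w$ with*
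$$\max w\le K_T\max\{B(1),B(T)\}+c_{\mathrm H}T$$
*and $U_{\mathrm H}[w;\tau]\ge U_i[w;\tau']$ for all $i$ and all $\tau,\tau'\in\mathcal T_T$.*

The proof is in Appendix B. Since $\tau'$ may differ from $\tau$, the contract also deters a provider who switches model and chooses its own exit rule in $\mathcal T_T$.

In a normalized instance, $B(T)\ge c_{\mathrm H}T$. Theorems 1 and 2 therefore give our main result.

**Corollary 1.** *For all $k\ge3$ and $T\ge2$, we have $m_T\le\mathrm{Price}_k(T)\le K_T+1$. Hence, uniformly in $k\ge3$,*
$$\mathrm{Price}_k(T)=(1+o(1))\sqrt{8T/\pi}.$$

**Form of the contract.** An optimal one-step contract, rescaled to $[0,1]$, is a score. We round each score randomly to a bit, and let $Z_n$ be the sum of the first $n$ bits minus its mean under the target. The contract reimburses $c_{\mathrm H}t$. Its main bonus is proportional to
$$\mathbb E\left[\,\sum_{n=1}^T\frac{\mathbf 1\{Z_n>0\}}{\sqrt{T+\sqrt T-n}}\ \middle|\ s_{1:t}\right].$$
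A second bonus, of lower order, handles alternatives whose mean score is far below the target's.

**Statistical interpretation.** Each summand forecasts whether the provider would pass a fixed-sample test at time $n$. Against a nearby alternative, $t$ steps of service earn an incentive from that test of order at least $\sqrt n-\sqrt{(n-t)^+}$. The weights come from the classical Abel integral
$$\int_0^T\frac{\sqrt n-\sqrt{(n-t)^+}}{\sqrt{T-n}}\,dn=\frac\pi2\,t\qquad(0\le t\le T).$$
They make the guaranteed incentive linear in the duration, as the cost is.

## 5 Other Objectives and Routers

Velasevic et al. observe numerically that min-pay and min-budget anytime contracts have different shapes. Their model also permits routers whose behavior changes over time. Instance (1) settles the price of an unknown exit rule in both cases.

**Theorem 3.** *Fix $T\ge2$ and $k\ge3$.*

*(a) Over normalized instances with at most $k$ models, the supremum of $C(\mathcal T_T)/\sup_\tau C(\tau)$ is exactly $T$.*

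*(b) Keep an i.i.d. target, but let the alternatives be at most $k-1$ free, possibly adaptive routers, with $B(1)<\infty$. The supremum of $B(\mathcal T_T)/\sup_\tau B(\tau)$ is then exactly $T$. It is approached with two routers that each change models once, after the first step.*

The proof is in Appendix C. The improvement from $T$ to order $\sqrt T$ in Theorem 2 thus depends both on the budget objective and on stationary alternatives.

## 6 Conclusion & limitations

For i.i.d. models, not knowing the exit rule is free against one alternative. Against two or more, it costs a factor of $(1+o(1))\sqrt{8T/\pi}$ in the worst normalized instance.

The hard instances have very small quality gaps, and we make no claim about the ratio for deployed models. The lower bound also uses a fixed menu. It does not cover a provider who may mix the two cheap models query by query, since that option raises the known-rule budget too. Finally, the error term in Theorem 2 decays slowly, and we do not know whether $\mathrm{Price}_3(T)=m_T$ for every $T$.

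---

# Supplementary Materials

## A Implications of a Third Model

### A.1 Proof of Proposition 1

Write $\ell_\xi=1-\delta Y+\xi\psi$, where $\psi=F+\epsilon X(1-\delta Y)$. Every signal has $|\psi|\ge\epsilon/2$. Let $V=\operatorname{sign}\psi$.

Fix $\tau$, and let $I(s)$ be the probability that it continues after first signal $s$. Put
$$\lambda=\mathbb E[IV(1-\delta Y)]\in[-1,1],\qquad h_t=\lambda F_1-\mathbf 1\{t\ge2\}V_1F_2\in[-2,2].$$
We have $\mathbb EF=0$ and $\mathbb E_\xi F=\xi\eta$. The second signal is independent of the first signal and of the decision to continue. Therefore $\mathbb Eh_\tau=0$, and
$$\mathbb E_\xi h_\tau=\xi\eta\left(\lambda-\mathbb E[IV\ell_\xi]\right)=-\eta\,\mathbb E[I|\psi|]\le-\frac{\eta\epsilon}2\,\mathbb P(\tau\ge2).$$

Define the nonnegative contract
$$w_t=\frac{\mathbf 1\{Y_1=1\}}{a(1-\eta)\delta}+\frac{2T}{\eta\epsilon}\,(2+h_t).$$
The event $\{Y_1=1\}$ has probability $a(1-\eta)$ under the target and $a(1-\eta)(1-\delta)$ under either alternative. Hence
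$$\mathbb Ew_\tau-\mathbb E_\xi w_\tau\ge1+T\,\mathbb P(\tau\ge2)\ge\mathbb E\tau,$$
which is IC at $\tau$. Both bounds follow from $1/(\eta\epsilon)=\eta/\delta$, using $h_t\le2$ for the budget and $\mathbb Eh_\tau=0$ for the pay. ∎

### A.2 Proof of Proposition 2

**Two exit rules.** The rule $\tau_\xi$ stops whenever $\sigma$ does. After any other step $t$, it continues with probability
$$r^\xi_t=\frac{1-\epsilon}{1+\xi\epsilon X_t}\in[1-2\epsilon,\,1].$$
Set $w_0=0$ and write
$$R^\xi_t=\prod_{j\le t}r^\xi_j,\quad L^\xi_t=\prod_{j\le t}\ell_\xi(s_j),\quad M_t=\prod_{j\le t}(1-\delta Y_j),\quad D_t=w_t-w_{t-1}.$$
Given the signals, the event $\{\tau_\xi\ge t\}$ has probability $\mathbf 1\{\sigma\ge t\}R^\xi_{t-1}$. Also $w_{\tau_\xi}=\sum_t\mathbf 1\{\tau_\xi\ge t\}D_t$. So IC against model $\xi$ at the rule $\tau_\xi$ gives
$$\sum_{t=1}^T\mathbb E\left[\mathbf 1\{\sigma\ge t\}R^\xi_{t-1}(1-L^\xi_t)D_t\right]\ge\mathbb E\tau_\xi\ge(1-2\epsilon T)\,\mathbb E\sigma.\tag{2}$$

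**Averaging over $\xi$.** On $\{\sigma\ge t\}$, none of the first $t-1$ signals is a mark. There the style factors cancel, leaving $R^\xi_{t-1}L^\xi_t=(1-\epsilon)^{t-1}M_{t-1}\ell_\xi(s_t)$. Since $\ell_\xi$ averages to $1-\delta Y$, on this event
$$\frac12\sum_\xi R^\xi_{t-1}L^\xi_t=(1-\epsilon)^{t-1}M_t.$$

Next, expand $\prod_{j<t}(1+\xi\epsilon X_j)^{-1}$ in powers of $\xi\epsilon$. The coefficient of degree $n$ has absolute value at most $T^n$, and odd degrees cancel in the average. Since $\epsilon T\le\frac12$,
$$\frac12\sum_\xi R^\xi_{t-1}=(1-\epsilon)^{t-1}(1+\kappa_t),\qquad|\kappa_t|\le\sum_{n\ge1}(\epsilon T)^{2n}\le2\epsilon^2T^2.$$
Fixed durations belong to $\mathcal T_T$, so $\mathbb E|D_t|\le2C_w$. Averaging (2) and using $(1-\epsilon)^{t-1}=\mathbb P(G\ge t)$, we obtain
$$\sum_{t=1}^T\mathbb E\left[\mathbf 1\{\nu\ge t\}(1-M_t)D_t\right]+4\epsilon^2T^3C_w\ge(1-2\epsilon T)\,\mathbb E\sigma.$$

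**Linearization.** The process $M$ is a martingale under the target. By optional stopping, we may replace $M_t$ by $M_\nu$ in each term, so the sum equals $\mathbb E[(1-M_\nu)w_\nu]$. Expanding the product gives
$$|1-M_t-\delta S_t|\le e^{\delta T}-1-\delta T\le\delta^2T^2.$$
Since $\nu\in\mathcal T_T$, we have $\mathbb Ew_\nu\le C_w$. The sum is thus at most $\delta\,\mathbb E[S_\nu w_\nu]+\delta^2T^2C_w$. The claim follows from $\delta^2\le\epsilon^2=\eta\delta$. ∎

### A.3 Proof of Theorem 1

Take $a=\frac12$, so that $Y\in\{-1,0,1\}$. Let $\sigma$ be the first $t\ge1$ at which $S_t=0$, a mark appears, or $t=T$. Conditionally on no marks, $S$ is a simple random walk. Hence $\mathbb E\sigma\ge(1-\eta T)m_T$.

For $t\ge1$, on $\{\nu>t\}$ the value $S_t$ is a nonzero integer. The next increment has mean zero and cannot carry the walk across zero. So $S^+_{t\wedge\nu}$, for $t\ge1$, is a martingale, and
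$$\mathbb ES_\nu^+=\mathbb ES_1^+\le\tfrac12.$$

Let $w$ be IC on $\mathcal T_T$ with budget $B$. Then $C_w\le B$ and $\mathbb E[S_\nu w_\nu]\le B/2$. Propositions 2 and 1 give
$$B(\mathcal T_T)\ge\frac2\delta\cdot\frac{(1-2\epsilon T)(1-\eta T)}{1+10\eta T^3}\,m_T,\qquad\sup_\tau B(\tau)\le\frac2\delta\left(\frac1{1-\eta}+4\eta T\right).$$
The ratio is at least $(1-O(\eta T^3))m_T$. Let $\eta\to0$. ∎

## B Proof of Theorem 2

Let $b_1,b_2,\dots$ be i.i.d. bits, and write $\mathbb E_q$ when their mean is $q$. A *$p$-scheme of size $K$* is a sequence of functions $N_t(b_{1:t})\in[0,K]$, $0\le t\le T$, that is a martingale under $\mathbb E_p$ and satisfies
$$N_0-\mathbb E_qN_\tau\ge\min\{p-q,\,1/T\}\,\mathbb E_q\tau\tag{3}$$
for all $q\in[0,p]$ and all stopping times $1\le\tau\le T$ of the bits. Throughout, $Z_t=\sum_{j\le t}(b_j-p)$ and $g=p-q$.

### B.1 Reduction to bits

**Lemma 1.** *Let $\gamma\in[0,\frac12)$. If a $p$-scheme of size $K$ exists for every $p\in[\gamma,1-\gamma]$, then the contract in Theorem 2 exists with $K/(1-2\gamma)$ in place of $K_T$.*

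*Proof.* Put $\bar B=\max\{B(1),B(T)\}$, $\Delta_i=c_{\mathrm H}-c_i$ and $\Lambda=\bar B/(1-2\gamma)$. IC at duration $T$ forces $\bar B\ge T\Delta_i$ for each $i$. Let $f$ be a one-step IC contract of budget $B(1)$. The contract $Tf(s_1)$ is IC at duration $T$, so $0<\bar B<\infty$.

Given the signals, draw independent bits $b_t$ with means $\gamma+f(s_t)/\Lambda\in[\gamma,1-\gamma]$. The bits are i.i.d., with some mean $p$ under the target and $q_i$ under model $i$. One-step IC gives $p-q_i\ge\Delta_i/\Lambda\ge0$. Also $\Delta_i/\Lambda\le1/T$, so
$$\min\{p-q_i,\,1/T\}\ge\Delta_i/\Lambda.$$

Let $N$ be a $p$-scheme. Inequality (3) remains valid for rules that also see the signals and independent randomness. Indeed, $b_{t+1}$ is independent of everything seen by time $t$. Backward induction therefore gives the same value of $\sup_\tau\mathbb E_q[N_\tau+\mu\tau]$ in both filtrations, for every constant $\mu$.

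Define
$$w_t=c_{\mathrm H}t+\Lambda\,\mathbb E[N_t\mid s_{1:t}]\in[0,\ c_{\mathrm H}T+\Lambda K].$$
The conditional expectation involves only the rounding, so it is the same under every model. Optional stopping gives $U_{\mathrm H}[w;\tau]=\Lambda N_0$. By (3),
$$U_i[w;\tau']=\Delta_i\,\mathbb E_i\tau'+\Lambda\,\mathbb E_iN_{\tau'}\le\Lambda N_0.\qquad∎$$

### B.2 A capped walk

**Lemma 2.** *For every $p\in[0,1]$, there is an $\mathbb E_p$-martingale $J_t\in[0,4\sqrt T]$ such that, for all $q\le p$ and all stopping times $\tau\le T$,*
$$J_0-\mathbb E_qJ_\tau\ge\tfrac14\min\{g,\,T^{-1/2}\}\,\mathbb E_q\tau.$$

*Proof.* Let $\rho$ be the first time that $|Z_t|\ge\sqrt T$, and set $J_t=Z_{t\wedge\rho}+\sqrt T+1$. By Wald's identity, $J_0-\mathbb E_qJ_\tau=g\,\mathbb E_q[\tau\wedge\rho]$.

Before time $\rho$, the conditional drift of $Z_t^2$ under $\mathbb E_q$ is at most $1+2g\sqrt T$. On $\{\rho<\tau\}$ we have $Z_{\tau\wedge\rho}^2\ge T\ge\tau$. Therefore
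$$\mathbb E_q\tau\le\mathbb E_q[\tau\wedge\rho]+\mathbb E_qZ_{\tau\wedge\rho}^2\le2(1+g\sqrt T)\,\mathbb E_q[\tau\wedge\rho].$$
Finally, $g/(2+2g\sqrt T)\ge\frac14\min\{g,T^{-1/2}\}$. ∎

In particular, $4J$ is a $p$-scheme of size $16\sqrt T$.

### B.3 The occupation-time martingale

Set $\gamma=T^{-1/12}$. Assume that $\gamma\le\frac1{20}$ and $p\in[\gamma,1-\gamma]$, and let $\beta^2=p(1-p)\in[\gamma/2,\frac14]$. Define
$$v_n=\sqrt{\frac{2/\pi}{T+\sqrt T-n}},\qquad W_t=\mathbb E_p\left[\sum_{n=1}^Tv_n\mathbf 1\{Z_n>0\}\ \middle|\ b_{1:t}\right].$$
Since $\sum_{j\le T}j^{-1/2}\le2\sqrt T$, we have $0\le W_t\le\sqrt{8T/\pi}$.

The martingale $W$ is nondecreasing in each bit. Hence $W_t-W_{t-1}=\alpha_t(b_t-p)$, where $\alpha_t\in[0,\sqrt{8T/\pi}]$ depends only on $b_{1:t-1}$. With $A_t=\alpha_1+\dots+\alpha_t$,
$$W_0-\mathbb E_qW_\tau=g\,\mathbb E_qA_\tau\ge0\qquad(q\le p).\tag{4}$$

**Lemma 3.** *Every stopping time $1\le\tau\le T$ satisfies $\mathbb E_pA_\tau\ge(1-6\gamma^2)\,\mathbb E_p\tau$.*

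*Proof.* The process $W_tZ_t-\beta^2A_t$ is an $\mathbb E_p$-martingale that starts at zero. Optional stopping gives
$$\beta^2\,\mathbb E_pA_\tau=\mathbb E_p[W_\tau Z_\tau]=\mathbb E_p[W_TZ_\tau]=\sum_{n=1}^Tv_n\,\mathbb E_p\left[\mathbf 1\{Z_n>0\}Z_{\tau\wedge n}\right].$$
Pointwise,
$$\mathbf 1\{Z_n>0\}Z_{\tau\wedge n}\ge Z_n^+-(Z_n-Z_{\tau\wedge n})^+.$$
Put $d_n=\mathbb E_pZ_n^+$, with $d_n=0$ for $n\le0$. By the strong Markov property, the right side has mean $d_n-\mathbb E_pd_{n-\tau}$. Telescoping yields
$$\beta^2\,\mathbb E_pA_\tau\ge\mathbb E_p\sum_{j=0}^{\tau-1}\Gamma_j,\qquad\Gamma_j=\sum_{i=1}^{T-j}v_{i+j}\,(d_i-d_{i-1}).\tag{5}$$

We estimate $d_n$ with the mean central limit theorem [9]. For i.i.d. centered variables $\zeta_i$ of variance $\beta^2$, it bounds the Wasserstein-1 distance between $\sum_{i\le n}\zeta_i/(\beta\sqrt n)$ and a standard normal by $\mathbb E|\zeta_1|^3/(\beta^3\sqrt n)$. Here $\mathbb E_p|b_1-p|^3\le\beta^2$, and $x\mapsto x^+$ is 1-Lipschitz. So
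$$d_n=\beta\sqrt{n/(2\pi)}+e_n,\qquad|e_n|\le1,\quad e_0=0.$$
Since $v_n$ is increasing, summation by parts bounds the contribution of the errors to $\Gamma_j$ by $2v_T\le2T^{-1/4}$ in absolute value. With $r=T-j$, the main term of $\Gamma_j$ is
$$\begin{aligned}\frac\beta\pi\sum_{i=1}^r\frac{\sqrt i-\sqrt{i-1}}{\sqrt{r+\sqrt T-i}}&\ge\frac\beta\pi\int_0^r\frac{dx}{2\sqrt{x\,(r+\sqrt T-x)}}\\&=\frac\beta\pi\left(\frac\pi2-\arctan\frac{T^{1/4}}{\sqrt r}\right)\ge\frac\beta2-\frac{\beta\,T^{1/4}}{\pi\sqrt r}.\end{aligned}$$
For $1\le t\le T$, we have $\sum_{r=T-t+1}^Tr^{-1/2}\le2(\sqrt T-\sqrt{T-t})\le2t/\sqrt T$. Consequently
$$\sum_{j=0}^{t-1}\Gamma_j\ge t\left(\frac\beta2-3T^{-1/4}\right)\ge t\,\beta^2(1-6\gamma^2).$$
The last step uses $\beta/2\ge\beta^2$, $T^{-1/4}=\gamma^3$ and $\beta^2\ge\gamma/2$. Substituting into (5) proves the lemma. ∎

**Lemma 4.** *If $0\le g\le T^{-7/8}$, then every stopping time $1\le\tau\le T$ satisfies $\mathbb E_qA_\tau\ge(1-10\gamma)\,\mathbb E_q\tau$.*

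*Proof.* Let $\mu_p,\mu_q$ be the laws of the stopped bit sequence, and let $H^2=\sum_h(\sqrt{\mu_p(h)}-\sqrt{\mu_q(h)})^2$. The standard bounds $H^2\le\mathrm{KL}\le\chi^2$ and Wald's identity give
$$H^2\le\mathrm{KL}(\mu_q\|\mu_p)=\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\,\mathbb E_q\tau\le\frac{g^2}{\beta^2}\,\mathbb E_q\tau.$$
For any function $\Phi$ of the stopped sequence with $0\le\Phi\le2T^{3/2}$, the triangle inequality in $\ell^2$ gives
$$\left|\sqrt{\mathbb E_p\Phi}-\sqrt{\mathbb E_q\Phi}\right|\le\sqrt{2T^{3/2}}\,H\le2\gamma\sqrt{\mathbb E_q\tau},$$
because $2T^{3/2}\cdot T^{-7/4}\cdot(2/\gamma)=4\gamma^2$. Apply this to $\Phi=A_\tau$ and to $\Phi=\tau$, and use Lemma 3:
$$\sqrt{\mathbb E_qA_\tau}\ge\left(\sqrt{1-6\gamma^2}\,(1-2\gamma)-2\gamma\right)\sqrt{\mathbb E_q\tau}\ge(1-5\gamma)\sqrt{\mathbb E_q\tau}.$$
Squaring completes the proof. ∎

### B.4 Combining the two martingales

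Under the assumptions of Appendix B.3, set
$$N=\frac W{1-10\gamma}+4T^{-1/8}J.$$
For $q\le p$, each summand contributes nonnegatively to the left side of (3). If $g\le T^{-7/8}$, the first contributes at least $g\,\mathbb E_q\tau$, by (4) and Lemma 4. If $g>T^{-7/8}$, the second contributes at least $\mathbb E_q\tau/T$, by Lemma 2. So $N$ is a $p$-scheme, and Lemma 1 gives the factor
$$\frac1{1-2\gamma}\left(\frac{\sqrt{8T/\pi}}{1-10\gamma}+16T^{3/8}\right)=\left(1+O(T^{-1/12})\right)\sqrt{8T/\pi}.$$
For every $T$, Lemma 1 with $\gamma=0$ and the scheme $4J$ gives the factor $16\sqrt T$. Let $K_T$ be the smaller of the available factors. ∎

## C Proof of Theorem 3

### C.1 Worst-case pay

**Upper bound.** Let $f$ be a one-step IC contract, and put $u=\mathbb Ef-c_{\mathrm H}$. IC against the free alternative gives $u\ge0$. Define
$$w_t=\sum_{j\le t}f(s_j)+(T-t)\,u.$$
By Wald's identity and one-step IC,
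$$U_i[w;\tau]=(\mathbb E_if-c_i)\,\mathbb E_i\tau+u\,(T-\mathbb E_i\tau)\le Tu=U_{\mathrm H}[w;\tau].$$
Moreover, $\mathbb Ew_\tau=Tu+c_{\mathrm H}\mathbb E\tau\le T\,\mathbb Ef$. Hence $C(\mathcal T_T)\le T\,C(1)$. The same contract gives $B(\mathcal T_T)\le T\,B(1)$.

**Lower bound.** Use instance (1) with $a=\eta$. Let $\sigma$ be the first time that $Y_t=1$, a mark appears, or $t=T$. Then $\mathbb E\sigma\ge T(1-2\eta T)$. All qualities before time $\sigma$ are negative, so $S_\nu\le1$ and $\mathbb E[S_\nu w_\nu]\le C_w$. Propositions 2 and 1 give
$$C(\mathcal T_T)\ge\frac T\delta\cdot\frac{(1-2\epsilon T)(1-2\eta T)}{1+5\eta T^3},\qquad\sup_\tau C(\tau)\le\frac{1+4\eta T}\delta.$$
The ratio of these bounds tends to $T$ as $\eta\to0$. ∎

### C.2 Routers that change models

**Upper bound.** Let $f$ be a one-step IC contract. The contract $w_t=Tf(s_1)$ pays the target at least $Tc_{\mathrm H}\ge c_{\mathrm H}\mathbb E\tau$ more in expectation than it pays any of the free routers. Hence $B(\mathcal T_T)\le T\,B(1)$.

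**Lower bound.** Take $a=\frac12$. Router $\xi$ uses the model (1) at the first step. Afterwards it uses a free model with density $(1+\xi F)(1+\xi\epsilon X)$.

The proof of Proposition 1 is unchanged. It uses only the law of $s_1$, independence across steps, and $\mathbb E_\xi F_2=\xi\eta$. The proof of Proposition 2 applies with $M_0=1$, and with $M_t=1-\delta Y_1$ and $S_t=Y_1$ for all $t\ge1$.

Let $\sigma$ stop at the first mark or at time $T$, so that $\mathbb E\sigma\ge T(1-\eta T)$. A contract of budget $B$ has $\mathbb E[Y_1w_\nu]\le B/2$. The bounds of Appendix A.3 therefore hold with $T$ in place of $m_T$. Letting $\eta\to0$ completes the proof. ∎
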